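\documentclass[12pt]{iopart}

\usepackage{iopams}

\newcommand{\n}{\mathbf{n}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title[Intractability of cluster sampling]{Intractability of low-temperature cluster sampling for a fixed pair potential}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The computational cost of bringing identical classical particles in $\mathbb{R}^3$ to thermal equilibrium is studied. One smooth, spherically symmetric pair potential of finite range is constructed with the following property. At any fixed small density, for all sufficiently low temperatures $T$ and all particle numbers $N\geq\exp(3T^{-1/4})$, a typical equilibrium configuration displays the answers to an NEXP-complete problem for all inputs of up to $cT^{-1/4}$ bits. Hence, unless NEXP can be solved in randomized exponential time, no algorithm samples this system in time ${\rm poly}(N)\exp({\rm poly}(1/T))$, and in particular none has an Arrhenius cost. The potential can be chosen uniformly close to that of Lennard-Jones, with nearly the same ground state energy per particle. Limitations of the result are discussed.
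\end{abstract}

\maketitle

This paper concerns the difficulty of simulating $N$ identical atoms $X=(x_1,\ldots,x_N)$, $x_i\in\mathbb{R}^3$, with energy
\begin{equation}\label{U}
U(X)=\sum_{i<j}u(|x_i-x_j|),
\end{equation}
that is, of drawing $X$ from the Gibbs distribution, with density proportional to $\exp(-\beta U)$, $\beta=1/T$. Monte Carlo sampling of clusters at low temperature is one of the motivations given by Adib \cite{adib} for his study of the cluster minimization problem. Having observed that the NP-hardness proof of Wille and Vennik \cite{wille} does not cover energies of the form (\ref{U}), he gave a proof that does. He also noted that its difficulty resides in an arbitrary list of allowed sites, and asked whether the choice of $u$ alone could be the source of intractability.

For sampling, this question has a natural benchmark. A process limited by barriers of bounded height takes an Arrhenius time $\exp(C/T)$. Slower relaxation is a central theme of the physics of glasses \cite{kurchan}, but a simulation is not obliged to follow the physical dynamics. One may hope that tempering, collective moves, or some method not yet invented will always reduce the cost to ${\rm poly}(N)\exp(C/T)$. It will be shown that, under a standard complexity assumption, this hope fails for a single fixed potential, with no sites, external fields or distinct species. The text has three parts: a comparison with earlier work leading to the precise statement, the proof, and an account of its limitations.

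The successors of Ref.~\cite{adib} deal with ground states, and have sites, species or interactions as part of the input \cite{adamson,navarro}. Hardness of sampling is known for lattice gases on an arbitrary input graph \cite{sly}. The closest results to the present one are those of Gottesman and Irani \cite{gottesman} and of Watson and Cubitt \cite{watson}, who proved hardness of ground state problems for fixed, translation-invariant lattice models, the latter by means of Robinson's tiles \cite{robinson}. Tilings have been proposed as models of glasses \cite{leuzzi,kurchan}, and doubly exponential relaxation times have been argued for the local dynamics of a spin model that encodes a computation \cite{zhang}. None of these results applies to Eq.~(\ref{U}) at $T>0$. There the atoms must build their own lattice, and its vibrations carry a free energy of order $T$ per atom, far more than the exponentially small differences by which a large computation makes itself felt. Rigorous treatments of thermal crystals with dislocations, such as Refs.~\cite{aumann,giuliani}, put the cost of the defects into the model by hand.

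In the format used in Ref.~\cite{adib}, the problem is the following. The potential $u$, the density $\rho$ and a rounding precision are fixed in advance.
\begin{quote}
{\tt [CLUSTER SAMPLING]} {\em Instance:} Positive integers $N$ and $\beta$. {\em Problem:} Produce a random configuration whose law is within total variation distance $1/2$ of that of a Gibbs sample of $N$ atoms in a cube of volume $N/\rho$, with coordinates rounded to the given precision.
\end{quote}
Say that $u_0$ is {\em of Lennard-Jones type} if it is smooth on $(0,\infty)$ and negative somewhere, $r^3u_0(r)\to+\infty$ as $r\to0$, and $u_0(r)=O(r^{-4})$ as $r\to\infty$. An example is $r^{-12}-2r^{-6}$. Recall that NEXP is the analog of NP with exponential in place of polynomial time. Fix a set $\cL$ of positive integers which is NEXP-complete when integers are written in binary, and such that $I\in\cL$ has certificates that can be checked in time polynomial in the {\em value} of $I$. Such sets exist by padding.
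\begin{quote}
{\bf Theorem.} Let $u_0$ be of Lennard-Jones type, $\varepsilon>0$ and $s<3$. There are a smooth potential $u$ of finite range, constants $c,\rho_0>0$, a rounding precision, and a polynomial time decoder that only ever outputs members of $\cL$, with these properties.

(i) $|u(r)-u_0(r)|\leq\varepsilon(1+r)^{-s}$ for all $r>0$. For large $N$ the ground state energies of $u$ and $u_0$ differ by at most $\varepsilon N$, and every ground state of $u$ is within $\varepsilon N$ of optimal for $u_0$.

(ii) For each $0<\rho\leq\rho_0$ there is $T_0>0$ such that, if $0<T\leq T_0$ and $N\geq\exp(3T^{-1/4})$, the decoder applied to a rounded Gibbs sample lists all members of $\cL$ up to $\exp(cT^{-1/4})$, with probability at least $1-\exp(-N^{2/3})$.
\end{quote}
\begin{quote}
{\bf Corollary.} For this $u$ and precision, and any $0<\rho\leq\rho_0$, no randomized algorithm solves {\tt CLUSTER SAMPLING} in time $O(N^k\exp(\beta^k))$, for any $k$, unless all of NEXP can be solved in randomized exponential time.
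\end{quote}
Indeed, an $n$-bit integer would be decided by decoding a few samples with $\beta=O(n^4)$ and $N=2^{O(n)}$.

The proof proceeds as follows. Narrow wells in $u$ lock the atoms into a crystal whose cells carry tiles, recorded in tiny displacements. The floors of the wells are tilted so that the vibrations are exactly Gaussian, with a free energy that does not depend on the tiles. Successful computations are given slightly more entropy than unsuccessful ones. Finally, in a box of side $\Lambda$, defects of any kind are shown to gain an entropy of at most $C\log^{7/2}\Lambda$ each. For $\Lambda=\exp(\beta^{1/4})$ this cannot pay for their energy.

\medskip
{\em The reference crystal.} Close pairs of atoms are handled by a standard argument. Suppose that a potential $f$ has $r^3f(r)\to\infty$ as $r\to0$, and $f\geq-\psi$ with $\psi\geq0$ decreasing. If the least distance in a configuration is $r\leq1$, an atom of a closest pair has total interaction at least $f(r)-Cr^{-3}(\psi(0)+\int\psi(t)t^2dt)$. When the bracket is finite, this exceeds $1$ for $r$ below some threshold. Removing such atoms one at a time, which will be called {\em peeling}, leaves a configuration separated by that threshold.

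In particular, $u_0$ can be replaced by a smooth truncation $\bar u$, vanishing beyond a large radius $r_*$, with an arbitrarily small change of the ground state energy per atom. Let $\bar U$ be its energy and $\bar e<0$ the infimum of $\bar U/N$ over finite configurations. By subadditivity, $\bar e$ is also the limiting ground state energy per atom. Fix a small $\delta>0$ and put $\mu=\bar e+\delta<0$. For a large integer $\ell$, let $Y$ minimize $\bar U-\mu m$ per period among all $\ell\mathbb{Z}^3$-periodic configurations, where $m$ is the number of atoms per period. By peeling, $Y$ exists and is separated uniformly in $\ell$. Up to the end of Lemma 3, constants $C,c>0$ may depend on $\bar u$ and $\delta$ but not on $\ell$.
\begin{quote}
{\bf Lemma 1.} (a) $m\geq c\ell^3$. (b) No modification of $Y$ within a set of diameter $\ell/2$ lowers $\bar U-\mu N$. (c) The energy of each pair in $Y$ can be split between its two atoms, periodically and in nonnegative proportions, so that the total $h(y)$ received by each atom $y$ lies in $[\bar e,\mu]$.
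\end{quote}
For (a), place $c\ell^3$ non-interacting copies of a fixed cluster with energy per atom below $\bar e+\delta/2$ in a period. This gives $-\delta m\leq\bar U(Y)-\mu m\leq-c\ell^3$. For (b), repeat the modification periodically; its copies do not interact. For (c), take the splitting that minimizes $\sum h^2$ over a period. Let $Y'$ be the set where $h$ is largest. From each pair with only one end in $Y'$, that end receives $\min(\bar u,0)\leq\bar u$. So $\sum_{Y'}h$ is at most the total energy of the pairs meeting $Y'$, which is at most $\mu|Y'|$ because deleting $Y'$ is not an improvement. On the set $Y''$ where $h$ is smallest, the corresponding shares are $\max(\bar u,0)\geq0$, so $\sum_{Y''}h\geq\bar U(Y'')\geq\bar e|Y''|$, q.e.d.

\medskip
{\em The tiles.} The following facts come from Robinson's construction \cite{robinson} (see also \cite{watson}, Sec.~4). His tiles admit no periodic tiling. They form square $k$-blocks of side $2^k-1$, each $(k+1)$-block consisting of four $k$-blocks and a central row and column. Put $s_n=2\cdot4^n$. A block of side $s_n-1$ supports a concentric square of side $4^n$, called a {\em board of level $n$}, whose edges and corners are recognizable from the individual tiles.

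(R1) There is a tiling of the plane in which, for every $n$, the boards of level $n$ form a square array of period $s_n$.

(R2) If a tiling is valid within distance $C2^k$ of a position, that position is in a $k$-block or touches one, possibly diagonally. Centers of distinct $k$-blocks are at least $2^k$ apart in the maximum norm. A board-corner tile cannot touch a block along a side. If it is inside a block and is not its center, it belongs to a board whose supporting block is contained in that block.

(R3) For any Turing machine, the tiles can be decorated so that each board of level $n$ displays $2^n$ steps of a run from a blank tape, with the final tape shown on its top edge. If the machine is nondeterministic, there is a tile for each permitted transition, and the runs on different boards can be chosen independently.

Our machine treats $I=1,2,\ldots$ in turn. It guesses a certificate for $I\in\cL$ and, if the certificate is correct, leaves a permanent {\em mark} on tape square $I$. It is clocked so that its timing does not depend on the guesses, and slowed so that it never reaches the sides of a board. The marks on a board of level $n$ thus form a subset of $\cL\cap[1,J_n]$, where $J_n\geq2^{cn}$ for large $n$. Let $t_n<s_n$ be the size of this whole set. Some run attains it, and a board with $t_n$ marks will be called {\em solved}.

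A {\em label} consists of a tile, a color in $(\mathbb{Z}/3)^3$ and a bit. The bit is required to be $0$ off the top edges and at upper left corners. Labels at neighboring points $\n,\n+\ee_i$ of $\mathbb{Z}^3$ are {\em compatible} if three rules hold. The color increases by $\ee_i$. The tiles match for $i=1,2$ and are equal for $i=3$, a stacking device familiar from Refs.~\cite{gacs,miekisz}. Along a top edge ($i=1$) the bit is unchanged, except that it may step from $0$ to $1$ on entering a marked tile. A board with $t$ marks therefore has $t+1$ bit states, independently in each layer. This is its entropic reward.

\medskip
{\em Recognizing the crystal from distances.} Put $L=200\ell$, and let $y_1,\ldots,y_\nu$ be the points of $Y$ in $[0,L)^3$. For each label $a$ choose points $\xi_{a,j}$ very close to $y_j$, with all coordinates algebraically independent. The points $\xi_{a,j}+L\n$ are the {\em sites} of {\em kind} $(a,j)$ in cell $\n$. They serve only to define $u$ and do not constrain the atoms. A labeling $a(\n)$ defines the {\em ideal crystal} $\{\xi_{a(\n),j}+L\n\}$.

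The distance between sites of different kinds determines the two kinds and the offset of their cells, up to interchange, and never equals a distance between sites of the same kind. Choose successively much smaller tolerances $\bar\eta\gg\eta\gg w$, with $100\bar\eta$ below every gap between the site distances in $[0,100L]$. An {\em edge} is a pair of sites, taken modulo $L\mathbb{Z}^3$, that lie over different points of $Y$ and are at most $51\ell$ apart. The edges form a simple graph on the kinds. The {\em well} of an edge is the interval of radius $w$ about its length. The use of such wells follows Ref.~\cite{cohn}, and the next lemma is a periodic version of known results on unlabeled distances \cite{boutin,gkioulekas}.
\begin{quote}
{\bf Lemma 2.} For small $w$, if the fifteen distances between six points lie in fifteen different wells, then the points correspond to six sites in such a way that each pair has the well of the corresponding edge.
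\end{quote}
There are finitely many assignments of edges, so by compactness we may take $w=0$. If every subgraph of a set of edges has a vertex of degree at most three, their squared lengths are algebraically independent. Indeed, removing such vertices in turn exhibits a block triangular Jacobian of full rank, as no four sites of different kinds are coplanar. But the ten squared distances between five points of $\mathbb{R}^3$ satisfy the Cayley--Menger equation. The ten edges therefore contain a subgraph of minimum degree four, and so form a complete graph $K_5$. Intersecting two such graphs shows that any four of the points give a $K_4$, and intersecting two of these shows that any three give a triangle. The five edges at one point thus meet pairwise, and so share a kind. These six kinds are distinct, since the sides of a triangle have no common vertex. The offsets add up to zero around each triangle because $3\cdot51\ell<L$, q.e.d.

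\medskip
{\em Locking the crystal.} Let $u_1$ be a smooth function, vanishing beyond $r_*+1$, that equals $\bar u(|y-y'|)$ within $2\eta$ of the length of each edge lying over $y,y'\in Y$. With the sites close enough to $Y$ we can have $|u_1-\bar u|\leq\ell^{-4}$. Let $\bar h$ be the mean of $h$, and put $\Theta=1000m$, $\lambda=10^{10}\delta/m$, $\theta(x)=\prod_{i=1}^3(1-|x^{(i)}|/10\ell)_+$, and
\[
W(y,y')=\theta(y-y')\left[\lambda+\frac{2(h(y)+h(y')-2\bar h)}{\Theta-2}\right].
\]
Then $\lambda\theta/2\leq W\leq2\lambda\theta$. Since the translates of $\theta$ by $\ell\mathbb{Z}^3$ sum to $1000$,
\begin{equation}\label{e}
h(y)-\frac12\sum_{y'\neq y}W(y,y')=\bar h-\frac{\lambda(\Theta-1)}2=:e
\end{equation}
for every $y\in Y$. Note that $e<0$ and $|e-\bar e|\leq10^{13}\delta$.

Let $v_1$ be smooth, at most $M\lambda$, and zero beyond $50\ell+1$, where the constant $M$ is chosen below. On the well of an edge over $y,y'$ require $v_1\geq-W(y,y')$, with equality on the middle half. Outside the wells require $v_1\geq0$, with $v_1=M\lambda$ for $r\leq50\ell$. Since $\lambda\ell^3\leq C$, there is a peeling threshold $r_1$, independent of $\ell$ and $M$, which serves for $u_1+v_1$ and for the final potential (\ref{u}). From now on ``separated'' refers to $r_1$, and $U_1,V_1,\ldots$ are the energies of $u_1,v_1,\ldots$

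Let $X$ be separated. Call a pair of atoms {\em bonded} if its distance is in a well, and {\em bad} if it is not bonded and its distance is at most $50\ell$. For $k\in(\ell/4)\mathbb{Z}^3$ let $B_k$ and $B_k^+$ be the balls about $k$ of radii $4\ell$ and $25\ell$. Suppose $B_k^+$ contains $n_k$ atoms and $b_k$ bad pairs. Call $k$ {\em charted} if $n_k>m$ and $b_k\leq c_1\ell^6$, with $c_1$ a small constant.

For charted $k$, the set of all sites can be moved by an isometry so that all but at most $4b_k/n_k$ atoms of $B_k^+$ lie within $\eta$ of a site. To see this, note that a spherical shell of unit width contains $O(\ell^2)$ of these atoms. Six random atoms therefore satisfy the hypothesis of Lemma 2 with probability at least $0.9$. Fix five that have $0.9n_k$ such completions. Their sites do not depend on the completion, and are not coplanar. Hence one isometry places $0.9n_k$ atoms near sites, with an error that tends to zero with $w$. Any atom with fewer than $n_k/2$ bad partners is bonded to $0.4n_k$ of those. Together with five random ones among them, it satisfies the hypothesis of Lemma 2 with positive probability, so it too is near a site. At most $4b_k/n_k$ atoms remain.

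Call the atoms within $\eta$ of a site {\em placed}, and the others {\em stray}. A point of the moved copy of $Y$ with no placed atom over it is {\em vacant}. Call $k$ {\em crystalline} if it is charted and $B_k$ has at most $m/4$ vacancies and stray atoms in total; these are then its {\em faults}. For any other $k$, all atoms of $B_k$ count as faults. Let $f_k$ be the number of faults.
\begin{quote}
{\bf Lemma 3.} If $M$ is a large constant and $\ell$ is large, every separated configuration has $U_1+V_1\geq eN+\delta\sum_kf_k$.
\end{quote}
Assign a kind to each atom $x$ by a vote. Each atom $x'$ within $2\ell$ of $x$ for which $|x-x'|$ is within $2\eta$ of the length of an edge votes for both ends of that edge. A placed atom with at most $m/4$ vacancies and strays within $2\ell$ receives its true kind, which has at least $3m/4-1$ votes against at most $m/4+1$. If the distance of a pair is within $2\eta$ of the length of an edge joining its assigned kinds, split its energy $u_1$ as in Lemma 1(c). Otherwise split it equally.

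Let $y$ be the point of $Y$ under the kind assigned to $x$. Define $F(x)$ as the total share of $x$ minus $h(y)$. Define $G(x)$ as $\frac12\sum_{y'\neq y}W(y,y')$ minus half the sum of $W$ over the bonds of $x$. By (\ref{e}),
\begin{equation}\label{FG}
U_1+V_1-eN\geq\sum_xF(x)+\sum_xG(x)+M\lambda\,\#\{\mbox{bad pairs}\}.
\end{equation}

To bound $\sum F$, partition space into the cubes $Q_k=k+\tau+[0,\ell/4)^3$, with $\tau$ uniform in $[0,\ell/4)^3$. Let $f'_k$ count the faults of $k$ within $3r_*+6$ of $\partial Q_k$. Its mean is at most $Cf_k/\ell$. We claim that
\begin{equation}\label{F}
\sum_{x\in Q_k}F(x)\geq-(\delta+C/\ell)f_k-Cf'_k.
\end{equation}
If $k$ is not crystalline, this follows from $\bar U(X\cap Q_k)\geq\bar e|X\cap Q_k|$ and $h\leq\mu$. If it is, modify the copy of $Y$ by deleting the vacancies in $Q_k$ and inserting the strays that lie deeper than $1$ inside $Q_k$. By Lemma 1(b) the change in $\bar U-\mu N$ is nonnegative. Charging $h$ instead of $\mu$ for each deleted or inserted atom alters it by at most $\delta f_k$. It then becomes a sum of shares minus $h$ over the modified crystal, where pairs involving a stray are split as in $X$ whenever they occur there. Compare this with the left side of (\ref{F}), term by term. Atoms farther than $r_*+2$ from all faults contribute zero to both. Of the others, those within $r_*+2$ of $\partial Q_k$ contribute $O(f'_k)$ in total. The remaining $O(f_k)$ terms differ only through the tiny displacements and $u_1-\bar u$, by $O(1/\ell)$ each. This proves (\ref{F}), and averaging over $\tau$ gives $\sum F\geq-2\delta\sum f_k$.

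For the positive and negative parts of $G$ we claim that
\begin{equation}\label{G}
\sum_{x\in B_k}G^+\geq10^{-4}\lambda mf_k-C\lambda b_k,\qquad\sum_{x\in B_k}G^-\leq C\lambda b_k.
\end{equation}
If $b_k\geq c\ell^6$ this is trivial, since $|G|\leq C\lambda\ell^3$. If $n_k\leq m$, then $G\geq\lambda m$ on $B_k$. So let $k$ be charted, with $o\leq Cb_k/\ell^3$ strays in $B_k^+$. Their own contributions, to $f_k$ and to the sums, fit in the error terms. Let $x\in B_k$ be placed, with $V$ vacancies within $9\ell$. For these $\theta\geq1/100$. A wrong kind changes $G(x)$ by at most $\delta$ and requires $V+o>m/4$. Hence
\[
G(x)\geq\lambda V/400-\lambda o-4\delta(V+o)/m\geq\lambda V/1000-2\lambda o.
\]
Thus $\sum G^+\geq\lambda pV_0/1000-C\lambda b_k$, where $p$ and $V_0$ count the placed atoms and vacancies of $B_k$. If $k$ is crystalline, then $p\geq3m/4$. Otherwise $V_0\geq m/8$, or else $o\geq m/8$ and $b_k\geq c\ell^6$. In each case (\ref{G}) follows.

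An atom lies in at most $33^3$ balls $B_k$, so $\sum G\geq3\delta\sum f_k-C\lambda\sum b_k$. A bad pair lies in boundedly many balls $B_k^+$, so for large $M$ the last term of (\ref{FG}) absorbs the error, q.e.d.

\medskip
{\em Gaussian vibrations.} Henceforth constants may depend on $\ell$ and the sites, but not on $N$, $\beta$, $\rho$ or the box size $\Lambda$. Call a $\nu$-tuple $\sigma$ of atoms a {\em good cell} if, after an isometry, $X$ agrees within $\bar\eta$, atom for site, with an ideal crystal in the ball of radius $20L$ about the origin, the labels are compatible for $|\n|_\infty\leq21$, and $\sigma$ is cell $0$. The cells $\sigma+\n$, $|\n|_\infty\leq10$, and their labels are then determined by interatomic distances. Consequently the descriptions given by nearby good cells agree. Let $D$ be the number of atoms not in good cells.

For each label $a$, the $\nu\times4$ matrix with rows $(1,\xi_{a,j})$ has rank four. As $\nu>4$, some matrix $A_a$ of determinant one turns its rows into $(1,0)$, $(0,L\ee_1)$, $(0,L\ee_2)$, $(0,L\ee_3),0,\ldots,0$. Apply $A_a$ to the atomic positions of a cell $\sigma$ with label $a$, and call the resulting vectors $z_\sigma,z_{\sigma,1},\ldots,z_{\sigma,\nu-1}$. In an ideal crystal, cell $\n$ has $z_\sigma=L\n$. Put
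\begin{eqnarray*}
q_\sigma&=&\Bigl|z_\sigma-\frac16\sum_{i,\pm}z_{\sigma\pm\ee_i}\Bigr|^2\\
&&+\sum_{i\leq3}|z_{\sigma,i}-z_{\sigma+\ee_i}+z_\sigma|^2+\sum_{i>3}|z_{\sigma,i}|^2.
\end{eqnarray*}
Each term has the form $|\sum\alpha_jx_j|^2$ with $\sum\alpha_j=0$, and so equals $-\sum_{j<j'}\alpha_j\alpha_{j'}|x_j-x_{j'}|^2$. This is a stress energy in the sense of Connelly \cite{connelly}. Each term also vanishes on ideal crystals. Hence $\sum q_\sigma$ is a sum over pairs of atoms of $\omega(r^2-r_{\rm id}^2)$, where $r_{\rm id}$ is the ideal distance of the pair. The coefficient $\omega$ depends only on the two kinds and the offset $\n$, and vanishes unless $|\n|_\infty\leq2$. In that range the colors make the two kinds different, so $\omega$ is a function of $r_{\rm id}$ alone.

Let $v_3$ be smooth and equal to $\omega(r^2-r_{\rm id}^2)$ within $2\bar\eta$ of each site distance $r_{\rm id}$, with $\omega=0$ where it has not been defined. Let $v_2$ be smooth with values in $[0,1]$. It equals $1$ within $2\bar\eta$ of the distances between sites of different kinds that have different labels in one cell, or incompatible labels in adjacent cells. It equals $0$ within $2\bar\eta$ of all other site distances. Both functions vanish beyond $6L$. The potential of the theorem is
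\begin{equation}\label{u}
u=u_1+v_1+\lambda v_2+\gamma v_3,
\end{equation}
with $\gamma>0$ small, and in particular $\gamma|v_3|\leq\ell^{-4}$.
\begin{quote}
{\bf Lemma 4.} For some $\kappa>0$, every configuration satisfies
\begin{equation}\label{peierls}
U\geq eN+\kappa D+\gamma\sum_{\sigma\ {\rm good}}q_\sigma.
\end{equation}
\end{quote}
First let $X$ be separated, and suppose $f_k=0$ for all $k$ within $50L$ of an atom $x$. A nonempty ball without faults is crystalline, and forces its neighbors to be nonempty. Neighboring balls share at least $m$ placed atoms, whose distances determine their kinds and offsets. Their isometries therefore agree, modulo $L\mathbb{Z}^3$, up to $O(\eta)\ll\bar\eta$. So $x$ lies in a good cell unless a nearby pair has $v_2=1$, which shows that $D\leq C(\sum f_k+V_2)$. Also $|V_3-\sum_{\rm good}q_\sigma|\leq CD$, because a pair surrounded by good cells contributes equally to both. Lemma 3 now gives (\ref{peierls}) for small $\gamma$ and $\kappa$. For general $X$, each step of peeling releases energy at least $1$ and affects boundedly many good cells, on which $q_\sigma$ is bounded, q.e.d.

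In the other direction, take a cube of an ideal crystal with compatible labels, whose outer layer may be incomplete. Displace its atoms so that distances below $7L$ change by less than $w/2$ and longer ones stay above $6L$. By (\ref{e}),
\begin{equation}\label{trial}
U\leq eN+\gamma\sum_{\sigma\ {\rm interior}}q_\sigma+CN^{2/3}.
\end{equation}
Part (i) of the theorem follows. The ground state energy is $eN+O(N^{2/3})$, and ground states have $D=O(N^{2/3})$. Almost all of their atoms thus see a slightly displaced copy of $Y$ out to distance $L$, and $\bar e\leq\bar h\leq\bar e+\delta$. Moreover $u-\bar u$ vanishes beyond $1200\ell$ and is $O(\ell^{-3})$, with a constant independent of $\ell$. It suffices to take $r_*$ large, then $\delta$ small, then $\ell$ large.

\medskip
{\em The entropy of defects.} Consider a cubic box with side between $\Lambda$ and $2\Lambda$, where $\Lambda$ is large. Let $\cG$ be the set of good cells whose atoms are inside it and farther than $30L$ from its walls. This set depends only on the atoms in the box, and $|\cG|\leq C\Lambda^3$. The cells $\sigma\pm\ee_i\notin\cG$ with $\sigma\in\cG$ are the {\em boundary cells}; let $d$ be their number. Every connected component of $\cG$ is adjacent to one, as is seen by maximizing $|z_\sigma|$. The set $\cG$ need not embed in $\mathbb{Z}^3$: it may contain grains and dislocations, or be bent into rings.

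Let $\Omega$ be the union of the open balls of radius $3L/2$ about the points $z_\sigma$, $\sigma\in\cG$. Interpolate $\n\mapsto z_{\sigma+\n}$ linearly on a fixed $\mathbb{Z}^3$-periodic triangulation of $[-5,5]^3$. For small $\bar\eta$ these maps are bi-Lipschitz, and on overlapping balls their inverses differ by integer vectors. The inverses therefore define a map $\Phi:\Omega\to\mathbb{R}^3/\mathbb{Z}^3$ with bounded gradient, which advances by $\ee_i$ along the segment from $z_\sigma$ to $z_{\sigma+\ee_i}$. Every point of $\partial\Omega$ is within $CL$ of a boundary cell, since the cell nearest to it is not in $\cG$.

A {\em row} is a maximal chain $\sigma,\sigma+\ee_i,\ldots$ in $\cG$, and may close on itself. The {\em diagram} of the configuration is the abstract structure formed by $\cG$, the boundary cells, the six neighbor maps on $\cG$, and all labels except the bits on $\cG$.
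\begin{quote}
{\bf Lemma 5.} There are at most $Cd\log\Lambda$ rows. Up to isomorphism, at most $\exp(Cd\log^2\Lambda)$ diagrams occur with $d$ boundary cells.
\end{quote}
In each direction at most $d$ rows have ends. To count the closed ones, take a Lipschitz cutoff $\chi$, supported in $\Omega$ and equal to $1$ at depth greater than $L/10$. Let $\alpha$ be $\chi\nabla\Phi_i$, mollified on the scale $L/10$. Its curl is bounded, and is supported within $CL$ of the boundary cells. The circulation of $\alpha$ around the polygon $\Gamma$ of a closed row with $p$ cells is $p$. Apply Stokes' formula to the cone over $\Gamma$, and average its apex over a ball of radius $Cp$ containing $\Gamma$. This gives
\begin{eqnarray*}
p&\leq&C\oint_\Gamma|dx|\int_{|x'-x|\leq Cp}\frac{|{\rm curl}\,\alpha(x')|}{|x'-x|^2}\,dx'\\
&\leq&C\sum_{\sigma\in\Gamma}\sum_{\sigma'}(1+|z_\sigma-z_{\sigma'}|)^{-2},
\end{eqnarray*}
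where $\sigma'$ runs over the boundary cells within $Cp$ of $\sigma$. Sum over the closed rows in direction $i$ with $2^j\leq p<2^{j+1}$. They are disjoint and their cells are separated in space, so each $\sigma'$ contributes at most $C2^j$. There are thus at most $Cd$ such rows for each of the $O(\log\Lambda)$ values of $j$.

Now number the cells of $\cG$ consecutively along the rows in direction $\ee_3$, and then the boundary cells. Tiles and colors on a row are determined by its first cell. Each neighbor map $\phi$ is injective. Since steps commute, $\phi(j+1)=\phi(j)+1$ unless $j$ or $\phi(j)$ is the last cell of a row, or $\phi(j)$ is a boundary cell. The diagram is therefore specified by $O(d\log\Lambda)$ integers of size $O(\Lambda^3)$, q.e.d.

Let $P$ be the transition matrix of the simple random walk on $\cG$, killed at the boundary cells. Hold the atoms of those cells fixed, and integrate over all positions of the atoms of $\cG$ with the labels held fixed. Since $\det A_a=1$, integrating first over the $z_{\sigma,i}$ and then over the $z_\sigma$ gives
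\begin{equation}\label{gauss}
\int\exp\Bigl(-\beta\gamma\sum_{\sigma\in\cG}q_\sigma\Bigr)=\left(\frac{\pi}{\beta\gamma}\right)^{3\nu|\cG|/2}\det(1-P)^{-3},
\end{equation}
whatever the labels and the boundary positions. Let $p_k\leq Ck^{-3/2}$ be the probability that the walk on $\mathbb{Z}^3$ is at its starting point after $k$ steps, and put $g=\sum_{k\geq1}p_k/k$.
\begin{quote}
{\bf Lemma 6.} $-\log\det(1-P)\leq g|\cG|+Cd\log^{7/2}\Lambda$.
\end{quote}
As in the enumeration of spanning trees \cite{lyons}, write the left side as $\sum_\sigma\sum_{k\geq1}P^k(\sigma,\sigma)/k$. Every cell is joined to the boundary by a path of at most $|\cG|$ steps, so $\|P\|\leq1-c|\cG|^{-2}$. If $\cG$ is not empty, the terms with $k>\Lambda^7$ thus total at most $1\leq d$.

Let $R_\sigma$ be the distance from $z_\sigma$ to the nearest boundary cell. Since steps commute, a walk from $\sigma$ whose displacement in $\mathbb{Z}^3$ stays below $cR_\sigma$ is at a cell determined by that displacement, and stays in a ball contained in $\Omega$. On this ball $\Phi$ lifts to $\mathbb{R}^3$, so the walk can return to $\sigma$ only with displacement zero. By the Gaussian tail bound for the maximal displacement, $P^k(\sigma,\sigma)\leq p_k+\Lambda^{-10}$ for $k\leq k_0$, where $k_0$ is the largest even integer below $cR_\sigma^2/\log\Lambda$. For $k>k_0$ the symmetry of $P$ gives
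\[
P^k(\sigma,\sigma)\leq P^{k_0}(\sigma,\sigma)\leq CR_\sigma^{-3}\log^{3/2}\Lambda,
\]
which also holds if $k_0=0$. The contribution of $\sigma$ is therefore at most $g+CR_\sigma^{-3}\log^{5/2}\Lambda$. At most $CdR^3$ cells have $R_\sigma\leq R$, so $\sum R_\sigma^{-3}\leq Cd\log\Lambda$, q.e.d.

It remains to count the bits. Put $S=\sum_ns_n^{-2}\log(1+t_n)$. The {\em depth} of $\sigma\in\cG$ is the largest $R$ such that all walks of $R$ steps $\pm\ee_1,\pm\ee_2$ from $\sigma$ stay in $\cG$. The cells $\sigma+\n$, $\n\in\mathbb{Z}^2$, $|\n|_1\leq R$, then display a valid planar patch. An infinite depth would give a periodic tiling, so all depths are at most $|\cG|$. At most $CdR^2$ cells have depth below $R$, since each is recovered from a boundary cell and a planar vector. A cell carrying an upper left corner is {\em intact} of level $n$ if its depth is at least $10s_n$ and, in its patch, it is the corner of a board of level $n$ with its supporting block. That board is also called intact.
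\begin{quote}
{\bf Lemma 7.} A diagram admits at most $\exp(S|\cG|+Cd\log^2\Lambda)$ choices of bits. If $t_n\geq1$ and no intact board of level $n$ is solved, $S$ can be replaced by $S-s_n^{-3}$.
\end{quote}
The map $(\sigma,\n)\mapsto\sigma+\n$, on intact corners of level $n$ and $\n\in[0,s_n)^2$, is injective. A coincidence would show, in one patch, two supporting blocks closer than (R2) allows. So there are at most $|\cG|/s_n^2$ such corners. Each of their top edges has at most $1+t_n$ states, and at most $t_n$ if it is unsolved. Since $\log(1+1/t_n)\geq1/s_n$, this accounts for the main terms.

Any other maximal stretch of top edge in $\cG$ has at most $C\Lambda^3$ states, so it suffices to show that there are $O(d\log\Lambda)$ of them. Lemma 5 covers those that are closed or begin where a row begins. The rest begin at corners that are not intact. Those of bounded depth number $O(d)$. Consider those with depth in $[2^j,2^{j+1})$, and let $k=j-j_0\geq1$, where $j_0$ is a large constant. In the patch of such a corner, (R2) shows that every upper left corner within distance $2^{k+1}$ is intact, unless it is the center of a $k$-block or touches one diagonally. These exceptions occupy boundedly many positions. The map $(\sigma,\n)\mapsto\sigma+\n$, $\n\in[0,2^k)^2$, thus has bounded multiplicity on the corners under consideration. Its values have depth below $2^{j+2}$, so these corners number at most $Cd4^j/4^k=O(d)$. Summing over $j$ completes the count, q.e.d.

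\medskip
{\em The partition function.} Put $\Lambda=\exp(\beta^{1/4})$, so that $N\geq\Lambda^3$, and let $\rho_0=\min(1,\nu/8L^3)$. Let $n$ be the largest level with $s_n\leq\Lambda^{1/4}$, and put $\Delta=s_n^{-3}$. For large $\beta$ we have $t_n\geq1$. Define $\zeta$ and $Z$ by
\[
\zeta^\nu=\left(\frac{\beta\gamma}\pi\right)^{3\nu/2}\exp(-3g-S),\qquad Z=\frac{\zeta^N}{N!}\int\exp[-\beta(U-eN)]\,dX.
\]
Divide the container into at most $N/\rho\Lambda^3$ equal boxes of the size considered above. Let $Z'$ be the part of $Z$ in which no box has an intact solved board of level $n$.

In each box let $D'\geq d$ be the number of atoms not in cells of $\cG$. Only $O(\Lambda^2)$ good cells are near the walls of a box, so $\sum D'\leq D+CN/\rho\Lambda$. By (\ref{peierls}),
\[
Z'\leq\exp\left(-\frac{\Delta N}\nu+\frac{C\beta N}{\rho\Lambda}\right)\prod_{\rm boxes}\Xi,
\]
where
\[
\Xi=\sum_{j\geq0}\frac{\zeta^j\exp(j\Delta/\nu)}{j!}\int\exp\Bigl(-\beta\kappa D'-\beta\gamma\sum_{\sigma\in\cG}q_\sigma\Bigr)dx_1\cdots dx_j
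\]
and the integral is over configurations of the box with no such board.

Sum over $D'$, over the diagrams (Lemma 5), over the bits (Lemma 7), and over the at most $j!$ assignments of atoms to places in the diagram. Integrate the atoms of $\cG$ over all space by (\ref{gauss}) and Lemma 6, and the other $D'$ atoms over the box. By the choice of $\zeta$ and $\Delta$, all factors exponential in $|\cG|$ cancel. What is left is
\[
\Xi\leq\sum_{D'\geq0}\left[C\beta^{3/2}\Lambda^3\exp(C\log^{7/2}\Lambda-\kappa\beta)\right]^{D'}\leq2
\]
for large $\beta$, because $\log^{7/2}\Lambda=\beta^{7/8}$. Hence
\begin{equation}\label{upper}
Z'\leq\exp(-\Delta N/\nu+C\beta N/\rho\Lambda).
\end{equation}

For a lower bound on $Z$, choose $k$ with $(k+2)^3\nu\leq N<(k+3)^3\nu$. Take an ideal cube of $(k+2)^3$ cells, with the remaining atoms in the next layer, at the center of the container. Stack the tiling of (R1) on it, with every board solved. Let the bits vary on the top edges lying within the $k^3$ interior cells, and set the others to $0$. In each layer there are $k^2/s_i^2-O(k/s_i)$ such edges of level $i$, so this gives at least $\exp(Sk^3-Ck^2)$ labelings.

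Confine each of the $O(k^2)$ atoms outside the interior cells to within a small constant $w'$ of its site. For the interior cells use (\ref{gauss}). A cell $R$ steps from the boundary has $P^j(\sigma,\sigma)=p_j$ for $j<R$, and so contributes at least $g-CR^{-3/2}$. Hence $-\log\det(1-P)\geq gk^3-Ck^2$.

It must be checked that this Gaussian integral is carried by configurations to which (\ref{trial}) applies. Under the normalized Gaussian law, the vectors squared in the $q_\sigma$ are independent and centered, with variance $1/2\beta\gamma$ in each coordinate. The displacement of $z_\sigma$ is the sum of two parts. One is the harmonic extension of the boundary displacements, which is $O(w')$ by the maximum principle. The other is $(1-P)^{-1}$ applied to white noise. Expanding in the sine modes of the cube, with wave vectors $\varphi$, shows that its increments between neighboring cells have variance at most
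\[
C\beta^{-1}k^{-3}\sum_\varphi|\varphi|^2/|\varphi|^4\leq C/\beta.
\]
\v{S}id\'ak's inequality \cite{sidak} states that centered, jointly Gaussian variables lie simultaneously in symmetric intervals with at least the product of the individual probabilities. So all these increments, and all the vectors squared in the $q_\sigma$, have coordinates in $[-w',w']$ with probability at least $\exp[-CN\exp(-c\beta)]$.

On that event the distance $r$ between any two atoms changes by at most $Cw'(1+r)$. For small $w'$ the atoms stay in the container and (\ref{trial}) holds. No unordered configuration is counted twice, since the outer atoms are pinned and distances identify every cell and label. Therefore
\begin{equation}\label{lower}
Z\geq\exp[-C\beta N^{2/3}-CN\exp(-c\beta)]\geq\exp(-C\beta N/\Lambda).
\end{equation}
As $\Delta\geq\Lambda^{-3/4}$, Eqs.~(\ref{upper}) and (\ref{lower}) give $Z'/Z\leq\exp(-N/\Lambda)\leq\exp(-N^{2/3})$ once $\beta$ exceeds a value depending on $\rho$.

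Finally, round the coordinates to a rational precision below $\bar\eta$. Starting from an atom of a good cell, the rounded distances still reveal its cell, its label and the neighboring cells. For every starting atom and every level $i$ with $s_i^2\leq N$, the decoder tries to read a supporting block in this way. If the result is validly tiled, it outputs the marks of the board. This takes polynomial time, and the output is always contained in $\cL$, because a valid board is a run of the machine. With probability at least $1-Z'/Z$ it includes all of $\cL\cap[1,J_n]$, and $J_n\geq2^{cn}\geq\exp(c'\beta^{1/4})$. This proves (ii), q.e.d.

\medskip
Several limitations should be kept in mind. The potential has many narrow wells, and its range grows as $\varepsilon\to0$. The bound in (i) is not integrable over $\mathbb{R}^3$ and does not control derivatives. Nothing is claimed about the Lennard-Jones potential itself, and $T_0$ is far too small to be of practical interest. The complexity assumption is stronger than P $\neq$ NP; as in Ref.~\cite{gottesman}, exponential classes appear because an instance consists of so few digits. The corollary concerns the joint dependence on $N$ and $T$, and does not exclude a cost polynomial in $N$ at each fixed temperature. Nor does it address the NP-hardness of minimization on a fixed lattice proposed in Ref.~\cite{adib}, since here the answers are selected by entropy and the marks cost no energy.

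The difficulty is not, however, hidden in the digits of real parameters. Algebraic independence was used only through finitely many open conditions, and the minimality of $Y$ only up to an error $O(1/\ell)$ per fault. Thus $Y$, the shares and the sites can be replaced by rational approximations, after which $u$ is specified by $u_0$, finitely many rational numbers and standard cutoff functions.

In summary, one smooth, finite-range function of the distance between identical particles was shown to make low-temperature equilibrium encode an NEXP-complete problem, for all sufficiently large systems at a fixed small density. Unless NEXP has randomized exponential time algorithms, the cost of sampling this system exceeds every Arrhenius law, whatever the method. Whether such a potential can be intractable at one fixed positive temperature, as $N\to\infty$, is left open.

\end{document}
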